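# The Exact Value of Adaptivity in Thresholding Bandits: The Toy Problem Is the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholding bandit, a learner spreads $T$ samples over $K$ distributions and then guesses the sign of each mean. Ouhamma, Degenne, Gaillard and Perchet gave a toy problem on which an adaptive algorithm makes far fewer errors than the best non-adaptive allocation. We ask whether any problem favors adaptivity more, and show that, once its parameters are allowed to vary, none does. For arbitrary distributions, weights and budgets, a non-adaptive oracle that knows everything but the signs keeps a fraction $1-1/e$ of the gain of any adaptive algorithm over random guessing. This constant is optimal. More precisely, with $r$ times the budget, the oracle classifies every arm at least as well as a majority vote among a Poisson$(r)$ number of runs of the adaptive algorithm. A noisy version of the toy problem attains this bound in the limit, for every $r$ and every error level. We also obtain the largest possible saving of a sequential test over a fixed-sample test between symmetric hypotheses. At error $5\%$, it is a factor of about $2.90$.

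## 1 Introduction and related work

A bandit algorithm can profit from adaptivity in two ways. It can learn which distributions are hard and sample those more. It can also react to luck, and leave a distribution early when its samples happen to be conclusive. A non-adaptive *oracle*, which knows how hard each distribution is but must fix its sample sizes in advance, receives the first benefit for free and is denied the second. Comparing an algorithm with this oracle therefore measures the value of reacting to luck.

We make this comparison for thresholding bandits [10, 15], with the weighted number of sign errors as the loss. Ouhamma et al. [12] observed in simulations that the index-based algorithms APT, LSA and FWT can beat the oracle, and illustrated the effect with a toy problem. In it, a sample equals $0$ with probability $1/2$ and otherwise reveals the sign of its arm. Every fixed allocation makes at least $K2^{-T/K-1}$ errors in expectation. Sampling each arm until its first non-zero value makes $O(2^{-T/2})$ errors for fixed $K$.

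For Gaussian arms, the lower bound of [12] limits the benefit of adaptivity to a factor $4$ in the exponent. That argument uses the Kullback-Leibler divergence, which is infinite in the toy problem. This leaves a basic question:

> Over all distributions, how much can an adaptive algorithm gain on the non-adaptive oracle? Is there a problem that rewards adaptivity more than the toy problem does?

Error exponents give only a coarse answer. An oracle with $KT$ samples can simulate any algorithm with $T$ samples, and the toy problem shows that a factor of order $K$ is needed as $T\to\infty$. This says little about a task such as classifying many arms with $5\%$ of errors. We answer the question at every error level, with exact constants.

### 1.1 Contributions

**A universal bound on the value of adaptivity.** Let $\Psi_r(\varepsilon)$ be the error probability of a majority vote among a Poisson$(r)$ number of independent voters, each wrong with probability $\varepsilon$. Suppose that an algorithm with budget $T$ errs on arm $k$ with probability $\varepsilon_k$. We give one non-adaptive design with budget $rT$ that errs on each arm $k$ with probability at most $\Psi_r(\varepsilon_k)$ (Theorem 1). Nothing is assumed about the distributions. The only restriction is a parity condition on the budgets, which costs at most one sample and always holds for $r=1$. In particular, the oracle keeps a fraction $1-e^{-r}$ of the gain of any algorithm over random guessing (Corollary 1).

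**The toy problem is extremal.** Make the non-zero samples of the toy problem rare, and let each have the wrong sign with probability $\varepsilon$. With many arms, APT then reaches error rate $\varepsilon$, while the oracle with $r$ times its budget has error rate $\Psi_r(\varepsilon)$ (Theorem 2). So the whole curve of Theorem 1 is optimal. The same holds for the resulting bound on the efficiency of sequential tests (Corollary 2).

**Arms without symmetry.** In the results above, the unknown feature of an arm is its sign. If an arm instead follows one of two unrelated laws, the bound $1-e^{-r}$ still holds on average over the budgets of the oracle. For a single budget we prove a weaker constant, equal to $2-\sqrt2\approx0.586$ at $r=1$ (Theorem 3).

### 1.2 Additional related work

**Static oracles in fixed-budget identification.** Degenne [5] and Goldberger [6] compare adaptive algorithms with the best fixed proportions, and Imbens, Qin and Wager [8] compare them with uniform sampling. These results concern error exponents in parametric families. Degenne notes that the example of [12] falls outside his framework.

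**Sequential and fixed-sample tests.** The sequential probability ratio test minimizes the expected sample size [18]. Berk [2, 3] compares sequential and non-sequential tests asymptotically. The usual non-asymptotic tool is the Hellinger distance, which gives $\frac12\exp(-r(1-2\sqrt{\varepsilon(1-\varepsilon)}))$ in place of $\Psi_r(\varepsilon)$. That bound is accurate as $\varepsilon\to0$. However, it turns a small gain $\gamma=1-2\varepsilon$ into one of order $\gamma^2$, so it yields no constant fraction of the gain. Indeed, the Hellinger distance does not determine the sample complexity of weak detection [13]. We know of no earlier sharp distribution-free comparison at a fixed error level.

**Adaptivity gaps.** Ratios between the best adaptive and non-adaptive values are standard in stochastic optimization [4]. Asadpour and Nazerzadeh [1] obtain $e/(e-1)$ for monotone submodular objectives. We borrow from that literature the idea of sampling independently with the frequencies of an adaptive policy. Its analysis does not apply, because our gain is not submodular: a second toss of a biased coin does not help to guess the direction of the bias, while a third does. For budgeted bandits, Guha and Munagala [7] obtain constant gaps for non-adaptive policies when one pull reveals an arm completely.

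**Fourier methods.** The integral formula for the Bayes error in Lemma 1 is known, for instance in coding theory [14] and for kernel feature maps [16]. Lemma 3 rests on the martingale behind Wald's fundamental identity [17]. Klass [9] used characteristic functions in a related way to bound the mean absolute value of a random walk. His constant $0.673\ldots$ reappears in Section 4 as a limiting case.

## 2 Preliminaries

An instance consists of weights $a_1,\dots,a_K>0$, probability laws $\nu_1,\dots,\nu_K$ on $\mathbb R$, and signs $s\in\{-1,1\}^K$. A pull of arm $k$ returns an independent copy of $s_kY$ with $Y\sim\nu_k$. We write $P_k=\nu_k$, and $Q_k$ for the law of $-Y$. Every thresholding problem with threshold $0$ and non-zero means has this form, with each $\nu_k$ of positive mean. We use no moment or tail assumption.

An algorithm with budget $T\ge1$ pulls arms $k_1,\dots,k_T$, observes $X_1,\dots,X_T$, and returns $\hat s\in\{-1,1\}^K$. It may be randomized and may know everything except $s$. Its loss is
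$$L_T=\sum_{k=1}^K a_k\,\mathbb I\{\hat s_k\ne s_k\}.$$
The weights may depend on the laws, so the sum-of-gaps loss of [12] is included.

We draw $s$ uniformly at random. With $N_{k,t}$ the number of pulls of arm $k$ up to time $t$, define
$$\varepsilon_k=\mathbb P(\hat s_k\neq s_k),\qquad m_k=\mathbb E[N_{k,T}].$$
Then $\mathbb E[L_T]=\sum_ka_k\varepsilon_k$ and $\sum_km_k=T$.

Our lower bounds on this average loss also hold for the worst sign vector. For APT, LSA and FWT they hold for *every* sign vector. Indeed, negating the samples of one arm leaves the pulls of these algorithms unchanged and flips their answer for that arm, provided a zero empirical mean is resolved by a fair coin. Hence their expected loss does not depend on $s$.

### 2.1 The benchmarks: two oracles

With $j$ samples of arm $k$, the smallest possible error probability is
$$\mathrm{err}_k(j)=\frac12\int\min\big(dP_k^{\otimes j},dQ_k^{\otimes j}\big),\qquad \mathrm{err}_k(0)=\frac12 .$$
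The likelihood ratio test with fair tie-breaking attains it under either sign. The loss of the *non-adaptive oracle* with budget $n$ is
$$L^{\rm na}(n)=\min_{n_1+\dots+n_K=n}\ \sum_{k}a_k\,\mathrm{err}_k(n_k).$$
This is the exact optimum, which is the benchmark used for the toy problem in [12]. The loss $L^{\rm ad}(T)$ of the *adaptive oracle* is the infimum of $\mathbb E[L_T]$ over all algorithms with budget $T$.

Random guessing has expected loss $A/2$, where $A=\sum_ka_k$. The *gains* of the two oracles are
$$G^{\rm na}(n)=A/2-L^{\rm na}(n),\qquad G^{\rm ad}(T)=A/2-L^{\rm ad}(T).$$

### 2.2 A Poisson vote

For $r\ge0$ and $\varepsilon\in[0,1]$, let $V^+$ and $V^-$ be independent Poisson variables with means $r(1-\varepsilon)$ and $r\varepsilon$. They count the right and wrong votes. Set
$$\Psi_r(\varepsilon)=\mathbb P(V^+<V^-)+\tfrac12\,\mathbb P(V^+=V^-).$$
For $\varepsilon\le1/2$, Lemma 2 in Appendix A shows that
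$$\tfrac12e^{-r}\le\Psi_r(\varepsilon)\le\min\Big\{\tfrac12e^{-r}+(1-e^{-r})\varepsilon,\ \ \tfrac12e^{-r(1-2\sqrt{\varepsilon(1-\varepsilon)})}\Big\}.\tag{1}$$
For $0<\varepsilon<1/2$, it also shows that the equation $\Psi_r(\varepsilon)=\varepsilon$ has a unique solution in $r$. We denote it by $r^*(\varepsilon)$.

## 3 A non-adaptive design and its loss upper bound

### 3.1 Sampling with the average frequencies of an algorithm

Given an algorithm with budget $T$, draw $n$ arms independently with probabilities $m_k/T$ before seeing any data. Pull these arms, and apply the likelihood ratio test to each of the $K$ arms.

**Theorem 1.** *Consider any laws $\nu_1,\dots,\nu_K$ and any algorithm with budget $T$. Let $n\geq1$ and $r=n/T$, and suppose that $n$ is odd or $T$ is even. Let $(n_1,\dots,n_K)$ be multinomial with $n$ trials and probabilities $(m_k/T)_k$. Then, for every arm $k$,*
$$\mathbb E[\mathrm{err}_k(n_k)]\le\Psi_r(\varepsilon_k).$$
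*In particular, $L^{\rm na}(n)\le\sum_ka_k\Psi_r(\varepsilon_k)$.*

The parity condition always holds when $n=T$. When it fails, the theorem applies to $n-1$.

The proof is in Appendix B. It attaches to each binary experiment a function of a frequency $\xi$. This function is multiplicative over independent samples, and its average over $\xi$ is twice the Bayes error. There are then two steps.

1. At each frequency, the distance of this function from $1$ after a run of the algorithm is at most $m_k$ times its distance from $1$ after a single sample. So, frequency by frequency, the design does at least as well as a Poisson$(r)$ number of runs.
2. The Bayes error of those runs is at most the error of a majority vote among their answers.

The design does not simulate the runs, and may have too few samples to do so. Only the error probabilities are compared.

### 3.2 Weighted number of errors and sequential tests

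**Corollary 1.** *For all laws and weights, if $n$ is odd or $T$ is even, then with $r=n/T$,*
$$L^{\rm na}(n)\le(1-e^{-r})\,L^{\rm ad}(T)+e^{-r}\,\frac A2.\tag{2}$$
*Equivalently, $G^{\rm na}(n)\ge(1-e^{-r})\,G^{\rm ad}(T)$. In particular, for every $T\geq1$,*
$$G^{\rm na}(T)\ge\Big(1-\frac1e\Big)G^{\rm ad}(T).$$

Inequality (2) is also a lower bound on the loss of every adaptive algorithm. Unlike the bounds of [12, 15], it remains informative when the Kullback-Leibler divergences are infinite.

The same argument applies to a single arm sampled until a stopping time.

**Corollary 2.** *Let $0<\varepsilon<1/2$. Suppose that a sequential test between a law $\nu$ and its mirror image has error probability at most $\varepsilon$ and expected sample size $m<\infty$, both averaged over the two hypotheses. Then for every odd $n\ge r^*(\varepsilon)\,m$, the likelihood ratio test on $n$ samples has both error probabilities at most $\varepsilon$.*

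Numerically, $r^*(0.1)\approx2.46$, $r^*(0.05)\approx2.90$ and $r^*(0.01)\approx4.15$. By (1), $r^*(\varepsilon)=\log\frac1{2\varepsilon}+o(1)$ as $\varepsilon\to0$. For comparison, the classical saving for two close Gaussian hypotheses at error $5\%$ is a factor of about $2$.

### 3.3 Arms without symmetry

Suppose now that arm $k$ has law $P_k$ if $s_k=1$ and $Q_k$ if $s_k=-1$, for two arbitrary known laws. An example is a pair of Bernoulli laws on either side of a threshold other than $1/2$. We define $\mathrm{err}_k$, the losses and the gains by the same formulas, with errors averaged over the signs.

**Theorem 3.** *For arbitrary pairs $(P_k,Q_k)$, arbitrary weights, and all $n,T\ge1$, with $r=n/T$,*
$$\sum_{j=0}^{n}G^{\rm na}(j)\ \ge\ G^{\rm ad}(T)\sum_{j=0}^{n}\big(1-e^{-j/T}\big),\tag{3}$$
$$G^{\rm na}(n)\ \ge\ \big(1+r-\sqrt{1+r^2}\big)\,G^{\rm ad}(T)-\tfrac12\max_ka_k .\tag{4}$$

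The proof, in Appendix D, uses a potential function in place of frequencies.

## 4 Is the toy problem the worst case?

For $0<\eta\le1$ and $0\le\varepsilon<1/2$, define the law
$$\mathrm{Toy}(\eta,\varepsilon)=(1-\eta)\,\delta_0+\eta(1-\varepsilon)\,\delta_1+\eta\varepsilon\,\delta_{-1}.$$
Up to scale, the example of [12] is $\mathrm{Toy}(1/2,0)$.

We use two algorithms, neither of which knows $\eta$ or $\varepsilon$. The first adapts the procedure of [12]. It visits the arms in uniformly random order, pulls each until its first non-zero sample, and returns the sign of that sample. It uses a fair coin for arms left unresolved, and ignores any leftover pulls. The second is APT [10] with precision parameter zero. It pulls an arm minimizing $N_{k,t}\hat\mu_{k,t}^2$, where $\hat\mu_{k,t}$ is the empirical mean and an unpulled arm has index $0$. It returns the signs of the final empirical means.

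**Theorem 2.** *Fix $0\le\varepsilon<1/2$ and $r>0$. Take $K\ge2$ arms with unit weights and law $\mathrm{Toy}(1/K,\varepsilon)$, and let $T=K^2$.*

1. *The first procedure satisfies $\varepsilon\le\varepsilon_k\le\varepsilon+\frac1{4\sqrt K}$ for every $k$. APT satisfies $\mathbb E[L_T]/K\le\varepsilon+\frac1{4\sqrt K}$.*
2. *If $K\to\infty$ and $n/T\to r$, then $L^{\rm na}(n)/K\to\Psi_r(\varepsilon)$.*

The proof is in Appendix C. The theorem settles the optimality of our bounds.

**The curve $\Psi_r$.** In Theorem 1, $\Psi_r$ cannot be replaced by a continuous function that is smaller at some $\varepsilon<1/2$. This remains so if our design is replaced by any other non-adaptive design.

**The constant $1-e^{-r}$.** For $\varepsilon=0$, the ratio $G^{\rm na}(n)/G^{\rm ad}(T)$ tends to $1-e^{-r}$. Together with Corollary 1, this gives
$$\sup\ \frac{G^{\rm ad}(T)}{G^{\rm na}(T)}=\frac e{e-1},$$
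where the supremum is over all $K$, $T$, weights and laws with positive gain. Appendix C also shows that (2) is tight at every level of the adaptive loss, and that (3) and the factor $r^*(\varepsilon)$ of Corollary 2 are tight.

**Conclusive samples matter little.** One might attribute the effect to the fact that one sample can reveal a sign with certainty. For $\varepsilon>0$ no sample does, and all divergences are finite. Yet at equal budgets, the ratio of the oracle's gain to that of the first procedure tends to $(1-2\Psi_1(\varepsilon))/(1-2\varepsilon)$. This is about $0.632$ at $\varepsilon=0$ and $0.647$ at $\varepsilon=0.1$, and it tends to $0.673\ldots$ as $\varepsilon\to1/2$. What hurts the oracle is that information arrives at random times.

## Discussion

Two constants remain undetermined. For arbitrary pairs of laws at equal budgets, with individually negligible weights, we place the worst ratio of gains between $2-\sqrt2$ and $1-1/e$. We conjecture that $1-1/e$ is correct. Our proof of Theorem 1 does not extend, because the transform of an asymmetric pair need not be real. Also, our bounds hold for every $K$, but their optimality is shown as $K\to\infty$. We do not know the best constant for a given number of arms.

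Our comparison treats the two signs alike. When positive signs are known to be rare, sequential sampling can save a factor that grows with the number of arms, even for Gaussian arms [11]. It would be interesting to find the extremal problem in that setting, and for losses that are not sums over the arms.

## References

[1] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016.

[2] R. H. Berk. Comparing sequential and non-sequential tests. *Annals of Statistics*, 3(4), 1975.

[3] R. H. Berk. Asymptotic efficiencies of sequential tests. *Annals of Statistics*, 4(5), 1976.

[4] B. Dean, M. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research*, 33(4), 2008.

[5] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

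[6] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[7] S. Guha and K. Munagala. Sequential design of experiments via linear programming. arXiv:0805.2630, 2008.

[8] G. Imbens, C. Qin and S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329, 2025.

[9] M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Annals of Probability*, 8(2), 1980.

[10] A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

[11] M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 60(12), 2014.

[12] R. Ouhamma, R. Degenne, P. Gaillard and V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.

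[13] A. Pensia, V. Jog and P.-L. Loh. The sample complexity of simple binary hypothesis testing. arXiv:2403.16981, 2024.

[14] T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

[15] C. Tao, S. Blanco, J. Peng and Y. Zhou. Thresholding bandit with optimal aggregate regret. *NeurIPS*, 2019.

[16] A. Vedaldi and A. Zisserman. Efficient additive kernels via explicit feature maps. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(3), 2012.

[17] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15(3), 1944.

[18] A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics*, 19(3), 1948.

## Appendix A. The transform of a binary experiment

For $\xi\in\mathbb R$ and $\alpha,\beta\ge0$, let $\zeta_\xi(\alpha,\beta)=\alpha^{1/2+\mathrm i\xi}\beta^{1/2-\mathrm i\xi}$, with value $0$ if $\alpha\beta=0$. This function is homogeneous of degree one, and
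$$\zeta_\xi(\alpha\alpha',\beta\beta')=\zeta_\xi(\alpha,\beta)\,\zeta_\xi(\alpha',\beta'),\qquad|\zeta_\xi(\alpha,\beta)|\le\frac{\alpha+\beta}2.\tag{5}$$
An *experiment* is a pair of laws $(P,Q)$, with densities $p,q$ with respect to some measure $\rho$. Its *transform* is
$$h(\xi)=\int\zeta_\xi(p,q)\,d\rho.$$
This is the Hellinger transform on the line of real part $1/2$. It does not depend on $\rho$, and $|h|\le1$.

Throughout, $\Xi$ is a centered Cauchy variable of scale $1/2$, so that $\mathbb E[e^{\mathrm i\ell\Xi}]=e^{-|\ell|/2}$ for real $\ell$.

**Lemma 1.**

1. *The Bayes error under a uniform prior is $\frac12\int\min(p,q)\,d\rho=\frac12\mathbb E[h(\Xi)]$.*
2. *The transform of a product of experiments is the product of their transforms.*
3. *If an experiment is selected by an observed discrete label with the same law under both hypotheses, the transform is the corresponding average of transforms.*
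4. *Exchanging $P$ and $Q$ conjugates the transform. If $Q$ is the mirror image of $P$, the transform is real.*

*Proof.* For $\alpha,\beta>0$,
$$\mathbb E[\zeta_\Xi(\alpha,\beta)]=\sqrt{\alpha\beta}\,e^{-|\log(\alpha/\beta)|/2}=\min(\alpha,\beta).$$
The outer equality also holds if $\alpha\beta=0$, so Fubini's theorem gives item 1. Item 2 follows from (5), and item 3 from homogeneity. For item 4, note that $\zeta_\xi(\beta,\alpha)=\overline{\zeta_\xi(\alpha,\beta)}$. In the mirror case, the bijection $x\mapsto-x$ exchanges $P$ and $Q$, so $h=\bar h$. ∎

A single vote that is wrong with probability $\varepsilon\in(0,1/2]$ has transform
$$v_\varepsilon(\xi)=2\sqrt{\varepsilon(1-\varepsilon)}\,\cos\Big(\xi\log\frac{1-\varepsilon}\varepsilon\Big).$$
For $\varepsilon=0$ the transform is $v_0=0$.

**Lemma 2.** *The function $\Psi_r(\varepsilon)$ is continuous in $(r,\varepsilon)$ and non-decreasing in $\varepsilon$. For $\varepsilon\le1/2$, the bounds (1) hold and*
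$$\Psi_r(\varepsilon)=\tfrac12\,\mathbb E\big[e^{-r(1-v_\varepsilon(\Xi))}\big].\tag{6}$$
*For $\varepsilon<1/2$, the map $r\mapsto\Psi_r(\varepsilon)$ decreases strictly from $1/2$ to $0$.*

*Proof.* Poisson laws depend continuously on their means in total variation, which gives continuity. Increasing $\varepsilon$ can be realized by turning right votes into wrong ones, which gives monotonicity.

Let $\varepsilon\le1/2$, and consider the experiment that reveals $J\sim\mathrm{Poisson}(r)$ and then $J$ independent votes. The majority rule with fair tie-breaking is a likelihood ratio test, so the Bayes error is $\Psi_r(\varepsilon)$. By Lemma 1 the transform is $\mathbb E[v_\varepsilon^J]=e^{-r(1-v_\varepsilon)}$, which proves (6).

We have $|v_\varepsilon|\le2\sqrt{\varepsilon(1-\varepsilon)}$, which is less than $1$ when $\varepsilon<1/2$. With (6), this gives the last claim and the second upper bound in (1). The first upper bound is the error of the rule that follows the first vote if there is one, and tosses a coin otherwise. The lower bound comes from the event $J=0$. ∎

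## Appendix B. Loss upper bound

Fix an algorithm and an arm $k$. Write $P=P_k$, $Q=Q_k$ and $m=m_k$. Let $p,q$ be the densities of $P,Q$ with respect to $\rho=(P+Q)/2$.

The *transcript* of a run consists of the random seed of the algorithm, the signs of the other arms, and $(k_t,X_t)_{t\le T}$. Let $\mathcal F_t$ be generated by the seed, the other signs and the first $t$ rounds. Then $k_t$ is $\mathcal F_{t-1}$-measurable and $\hat s_k$ is $\mathcal F_T$-measurable.

Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the transcript given $s_k=1$ and $s_k=-1$. Let $\mathbb M$ be its law when every sample of arm $k$ is drawn from $\rho$ instead. On $\mathcal F_t$, the densities of $\mathbb P_\pm$ with respect to $\mathbb M$ are
$$\Pi_t^+=\prod_{u\le t:\,k_u=k}p(X_u),\qquad\Pi_t^-=\prod_{u\le t:\,k_u=k}q(X_u).$$
Hence, for every bounded $\mathcal F_t$-measurable $F$,
$$\mathbb E_{\mathbb M}\Big[F\,\frac{\Pi_t^++\Pi_t^-}2\Big]=\mathbb E[F].\tag{7}$$
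So far we have not used that $Q$ is the mirror image of $P$.

### B.1 A run is worth at most its expected number of samples

Let $h$ be the transform of $(P,Q)$. By Lemma 1 it takes values in $[-1,1]$. Let $H$ be the transform of $(\mathbb P_+,\mathbb P_-)$, and set $y=1-\operatorname{Re}H\ge0$.

**Lemma 3.** *At every frequency, $y\le m(1-h)$. If $T$ is even, then also $y\le2T-m(1-h)$.*

*Proof.* Fix $\xi$ and let $Z_t=\zeta_\xi(\Pi_t^+,\Pi_t^-)$. Then $Z_0=1$ and $\mathbb E_{\mathbb M}[Z_T]=H$. By (5),
$$\mathbb E_{\mathbb M}[Z_t\mid\mathcal F_{t-1}]=\begin{cases}hZ_{t-1}&\text{if }k_t=k,\\ Z_{t-1}&\text{otherwise.}\end{cases}$$
Summing the increments gives
$$1-H=(1-h)\sum_{t=1}^T\mathbb E_{\mathbb M}\big[Z_{t-1}\mathbb I\{k_t=k\}\big].$$
By (5) and (7), the $t$-th term of the sum has modulus at most $\mathbb P(k_t=k)$. Thus $y\le|1-H|\le m(1-h)$.

For the second bound, let $\tilde Z_t=Z_t\,h^{t-N_{k,t}}$, with $0^0=1$. Whichever arm is pulled, $\mathbb E_{\mathbb M}[\tilde Z_t\mid\mathcal F_{t-1}]=h\tilde Z_{t-1}$. Therefore $\mathbb E_{\mathbb M}[\tilde Z_T]=h^T$. Since $|1-h^j|\le j(1-h)$ for all integers $j\ge0$, (5) and (7) give
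$$|H-h^T|\le(1-h)\,\mathbb E_{\mathbb M}\big[(T-N_{k,T})|Z_T|\big]\le(T-m)(1-h).$$
If $T$ is even, then $1-h^T=1-|h|^T\le T(1-|h|)\le T(1+h)$. Hence
$$y\le T(1+h)+(T-m)(1-h)=2T-m(1-h).\qquad∎$$

### B.2 From runs to votes

**Lemma 4.** *For every $r\ge0$, $\ \frac12\mathbb E[e^{-ry(\Xi)}]\le\Psi_r(\varepsilon_k)$.*

*Proof.* Consider the following experiment on an unknown sign $\sigma$. Draw $J\sim\mathrm{Poisson}(r)$. Independently for each $j\le J$, draw a fair sign $c_j$ and then a transcript $W_j\sim\mathbb P_{c_j\sigma}$. Reveal $J$ and all the pairs $(c_j,W_j)$.

By Lemma 1, one pair has transform $(H+\bar H)/2=1-y$. The whole experiment has transform $\mathbb E[(1-y)^J]=e^{-ry}$. Its Bayes error is therefore $\frac12\mathbb E[e^{-ry(\Xi)}]$.

Given $\sigma$ and $J$, the votes $c_j\hat s_k(W_j)$ are independent. Each differs from $\sigma$ with probability $\varepsilon_k$, because $c_j\sigma$ is a fair sign. Their majority, with fair tie-breaking, is a test with error $\Psi_r(\varepsilon_k)$. This cannot be less than the Bayes error. ∎

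### B.3 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Let $x=(m/T)(1-h)$. The count $n_k$ is $\mathrm{Binomial}(n,m/T)$, so Lemma 1 gives
$$\mathbb E[\mathrm{err}_k(n_k)]=\tfrac12\mathbb E\big[h(\Xi)^{n_k}\big]=\tfrac12\mathbb E\big[(1-x(\Xi))^n\big].$$
We claim that $(1-x)^n\le e^{-ry}$ at every frequency.

- If $x\le1$, then $(1-x)^n\le e^{-nx}\le e^{-ry}$ by the first bound of Lemma 3.
- If $x>1$ and $n$ is odd, then $(1-x)^n<0$.
- If $x>1$ and $T$ is even, the second bound of Lemma 3 gives $|1-x|=x-1\le1-y/T\le e^{-y/T}$. Raise this to the power $n$.

Lemma 4 now gives $\mathbb E[\mathrm{err}_k(n_k)]\le\Psi_r(\varepsilon_k)$. Finally, $L^{\rm na}(n)$ is a minimum over allocations, so it is at most $\mathbb E[\sum_ka_k\mathrm{err}_k(n_k)]$. ∎

*Proof of Corollary 1.* Take any algorithm. Negating its answer on each arm with $\varepsilon_k>1/2$ lowers its loss, so we may assume that all $\varepsilon_k\le1/2$. Theorem 1 and (1) give
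$$L^{\rm na}(n)\le e^{-r}A/2+(1-e^{-r})\,\mathbb E[L_T].$$
Take the infimum over algorithms. ∎

*Proof of Corollary 2.* Let $\tau$ be the stopping time of the test. We have $m>0$ because $\varepsilon<1/2$. Truncate the test at time $T$, and spend unused pulls on a second arm with law $\delta_0$. This is an algorithm with budget $T$, with $m_1\le m$ and $\varepsilon_1\le\varepsilon+\mathbb P(\tau>T)$.

For odd $n$, we have $h^n\le e^{-n(1-h)}$ for all $h\in[-1,1]$. Lemma 3 then gives $h^n\le e^{-(n/m)y}$. By Lemmas 1 and 4, $\mathrm{err}_1(n)\le\Psi_{n/m}(\varepsilon_1)$. Let $T\to\infty$ and use Lemma 2:
$$\mathrm{err}_1(n)\le\Psi_{n/m}(\varepsilon)\le\Psi_{r^*(\varepsilon)}(\varepsilon)=\varepsilon.$$
By symmetry, both error probabilities of the likelihood ratio test equal $\mathrm{err}_1(n)$. ∎

## Appendix C. The noisy toy problem

*Proof of Theorem 2.* Call an arm *resolved* once it has produced a non-zero sample.

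Both algorithms pull only unresolved arms as long as there is one. For APT this follows by induction, since an unresolved arm has index $0$ and an arm with exactly one non-zero sample has a positive index. Each such pull resolves an arm with probability $1/K$. The number of arms unresolved at time $T$ is therefore distributed as $(K-B)^+$, where $B\sim\mathrm{Binomial}(K^2,1/K)$. Since $\mathbb E[B]=K$ and $\operatorname{Var}(B)\le K$,
$$\mathbb E[(K-B)^+]=\tfrac12\mathbb E|B-K|\le\tfrac12\sqrt K.$$

Given the past and given that a sample is non-zero, that sample has the wrong sign with probability $\varepsilon$. So, under either sampling rule, answering with the first non-zero sample (or a coin if there is none) has expected loss
$$K\varepsilon+(\tfrac12-\varepsilon)\,\mathbb E[(K-B)^+]\ \in\ \big[K\varepsilon,\ K\varepsilon+\tfrac14\sqrt K\big].$$
For the first procedure, the random order makes all the $\varepsilon_k$ equal, which proves its bound. For APT, the sign of the empirical mean is a Bayes decision given all the observations. Indeed, for $\varepsilon>0$ the posterior log-odds of $s_k$ equal $\log\frac{1-\varepsilon}\varepsilon$ times the sum of the samples of arm $k$, and for $\varepsilon=0$ the claim is immediate. The loss of APT is thus at most the displayed quantity. This proves item 1.

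By Lemma 1, one sample of $\mathrm{Toy}(1/K,\varepsilon)$ has transform $h=1-(1-v_\varepsilon)/K$, which lies in $(0,1)$. The function $\phi(z)=\frac12\mathbb E[h(\Xi)^z]$ is therefore convex and non-increasing on $[0,\infty)$. It equals $\mathrm{err}_k$ at the integers. Jensen's inequality and the uniform allocation give
$$\phi(n/K)\le L^{\rm na}(n)/K\le\phi(\lfloor n/K\rfloor).\tag{8}$$
If $K\to\infty$ and $z/K\to r$, then $h^z\to e^{-r(1-v_\varepsilon)}$ pointwise. By dominated convergence and (6),
$$\phi(z)\to\Psi_r(\varepsilon).\tag{9}$$
Applying (9) to both sides of (8) proves item 2. ∎

**Tightness of (2) at every loss level.** Fix $\lambda\in(0,1)$. To the instance of Theorem 2 with $\varepsilon=0$, add one arm with law $\mathrm{Toy}(K^{-3},0)$ and weight $K\lambda/(1-\lambda)$. This arm carries a fraction $\lambda$ of the total weight. With $O(K^2)$ samples, its smallest error probability is $1/2-o(1)$. By Theorem 2,
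$$\frac{L^{\rm ad}(T)}A\to\frac\lambda2,\qquad\frac{L^{\rm na}(n)}A\to\frac\lambda2+(1-\lambda)\frac{e^{-r}}2 .$$
These limits give equality in (2).

**Tightness of (3).** For $\varepsilon=0$, (8) gives $G^{\rm na}(j)\le\frac K2\big(1-(1-1/K)^{j/K}\big)$ for all $j$. Moreover $G^{\rm ad}(T)\sim K/2$. When $n/T\to r$, the ratio of the two sides of (3) therefore tends to $1$.

**Tightness of Corollary 2.** On a single arm with law $\mathrm{Toy}(1/K,\varepsilon)$, stopping at the first non-zero sample has error $\varepsilon$ and expected sample size $K$. For $r<r^*(\varepsilon)$, (9) shows that the best test on $\lfloor rK\rfloor$ samples has error tending to $\Psi_r(\varepsilon)>\varepsilon$.

## Appendix D. Extension to arbitrary pairs

We keep the transcript notation of Appendix B, now for an arbitrary pair $(P,Q)$. Let $\gamma=1-2\varepsilon_k$ and $g(j)=1-2\,\mathrm{err}_k(j)$. Thus $g(j)$ is the total variation distance between $P^{\otimes j}$ and $Q^{\otimes j}$. For $\theta\in[0,1]$, let $g_\theta(j)=\mathbb E[g(\mathrm{Binomial}(j,\theta))]$.

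**Lemma 5.** *For all $\theta\in(0,1]$ and all integers $j\ge1$,*
$$j\gamma\le\sum_{l=0}^{j-1}g_\theta(l)+\frac m\theta\,g_\theta(j).$$

*Proof.* For $\alpha,\beta\ge0$, define
$$u_l(\alpha,\beta)=\frac12\int\big|\alpha\,dP^{\otimes l}-\beta\,dQ^{\otimes l}\big|,\qquad(\mathcal Sf)(\alpha,\beta)=\int f(\alpha p,\beta q)\,d\rho.$$
Then $u_0(\alpha,\beta)=|\alpha-\beta|/2$, $u_l=\mathcal S^lu_0$ and $u_l(1,1)=g(l)$.

For $\alpha\ge\beta$, write $\alpha P^{\otimes l}-\beta Q^{\otimes l}=(\alpha-\beta)P^{\otimes l}+\beta(P^{\otimes l}-Q^{\otimes l})$, and argue symmetrically for $\alpha<\beta$. The triangle inequality gives
$$u_0\le u_l\le u_0+\tfrac{\alpha+\beta}2\,g(l).$$
Let $\tilde u_l=((1-\theta)\mathrm{Id}+\theta\mathcal S)^lu_0$, a binomial average of $u_0,\dots,u_l$. The same inequalities hold for $\tilde u_l$, with $g_\theta(l)$ in place of $g(l)$.

Set $w=\sum_{l<j}\tilde u_l$. Then $w\ge ju_0$, and by telescoping,
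$$\mathcal Sw-w=\frac{\tilde u_j-u_0}\theta\le\frac{\alpha+\beta}2\cdot\frac{g_\theta(j)}\theta .$$
Write $\Pi_t=(\Pi_t^+,\Pi_t^-)$. By (7),
$$\mathbb E_{\mathbb M}[w(\Pi_T)]-w(1,1)=\sum_{t=1}^T\mathbb E_{\mathbb M}\big[\mathbb I\{k_t=k\}(\mathcal Sw-w)(\Pi_{t-1})\big]\le\frac m\theta\,g_\theta(j).$$
Finally, $w(1,1)=\sum_{l<j}g_\theta(l)$, and
$$\gamma=\mathbb E_{\mathbb M}\Big[\hat s_k\,\frac{\Pi_T^+-\Pi_T^-}2\Big]\le\mathbb E_{\mathbb M}[u_0(\Pi_T)]\le\frac1j\,\mathbb E_{\mathbb M}[w(\Pi_T)].\qquad∎$$

If $m=0$, then $\gamma=0$ and the per-arm inequalities (10) and (11) below are trivial. We assume $m>0$ when proving them.

*Proof of (3).* Take $\theta=m/T$ and let $S_j=\sum_{l<j}g_\theta(l)$. Lemma 5 reads
$$S_{j+1}\ge(1-1/T)\,S_j+j\gamma/T,$$
and this also holds for $j=0$. The sequence $S_j^*=\gamma\sum_{l<j}\big(1-(1-1/T)^l\big)$ satisfies the same recursion with equality, and $S_0=S_0^*=0$. By induction,
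$$\sum_{j=0}^ng_\theta(j)\ge\gamma\sum_{j=0}^n\big(1-(1-1/T)^j\big).\tag{10}$$
Multiply by $a_k/2$ and sum over $k$. The $j$-th term on the left becomes the gain of the design of Section 3.1 with $j$ samples, which is at most $G^{\rm na}(j)$. Take the supremum over algorithms, and then use $(1-1/T)^j\le e^{-j/T}$. ∎

*Proof of (4).* For $z\ge0$, let $\hat g(z)$ be the supremum of $\mathbb E[g(N)]$ over finitely supported integer variables $N\ge0$ with mean $z$. This function is concave, with values in $[0,1]$. Take a supporting line $b+cz$ at $z=rm>0$. It lies above $\hat g\ge0$ on $[0,\infty)$, so $b,c\ge0$.

Lemma 5 with $\theta=1$ gives, for all $j\ge1$,
$$\gamma\le b+cm+\frac{c(j-1)}2+\frac{bm}j.$$
Choose $j=\lceil\sqrt{2bm/c}\,\rceil$ if $b,c>0$. Choose $j=1$ if $b=0$, and let $j\to\infty$ if $c=0$. In all cases,
$$\gamma\le b+cm+\sqrt{2bcm}.$$
With $z_1=\sqrt b$ and $z_2=\sqrt{crm}$, the right side is the quadratic form $z_1^2+z_2^2/r+\sqrt{2/r}\,z_1z_2$. Its largest eigenvalue is
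$$\frac{1+r+\sqrt{1+r^2}}{2r}=\frac1{1+r-\sqrt{1+r^2}}.$$
Since $z_1^2+z_2^2=\hat g(rm)$, we obtain
$$\hat g(rm)\ge\big(1+r-\sqrt{1+r^2}\big)\gamma.\tag{11}$$

It remains to remove the randomization. Fix $\delta>0$. By (11), there are random sample sizes in some finite set $\{0,\dots,M\}$, with total mean $\sum_krm_k=n$, whose expected gain is at least
$$\big(1+r-\sqrt{1+r^2}\big)\big(A/2-\mathbb E[L_T]\big)-\delta.$$
Maximize the expected gain over all choices of $K$ laws on $\{0,\dots,M\}$ with total mean at most $n$. This is a linear program with $K+1$ constraints besides non-negativity. It has an optimal vertex with at most $K+1$ non-zero coordinates, so at most one arm has a random sample size.

Give that arm the smallest size in its support. The resulting deterministic allocation uses at most $n$ samples and loses at most $\frac12\max_ka_k$ in gain. Adding samples to reach $n$ cannot lower the gain. Let $\delta\to0$ and take the supremum over algorithms. ∎
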